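# Concentration of minimax values: the sharp exponent for every number of alternations

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Talagrand's inequality, a convex 1-Lipschitz function of independent $[0,1]$-valued random variables has fluctuations of order at most one. We prove that the minimum of $M\ge2$ such functions has standard deviation $O((\log M)^{1/3})$ in every dimension, whereas the union bound gives $(\log M)^{1/2}$. For a fixed number $r$ of alternating minima and maxima, each over $M$ alternatives, the exponent is $(r+1)/(2r+4)$. These bounds are attained up to a power of $\log\log M$. They follow from an extension of the convex distance inequality that holds in every product probability space. As an application, we bound the fluctuations of the sample average approximation value of nonconvex minimax stochastic programs with finitely many outer decisions and, for bounded Lipschitz integrands, with a compact set of outer decisions.

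*Keywords:* Sample average approximation; Minimax stochastic programming; Concentration of measure; Convex distance; Relative entropy

## 1. Introduction

Let a minimax stochastic program

$$v^*:=\min_{x\in X}\sup_{y\in Y}\{f(x,y):=\mathbb E[F(x,y,\xi)]\}\tag{1.1}$$

be given, together with an iid sample $\xi^1,\dots,\xi^N$. Its sample average approximation (SAA) has the value

$$\hat v_N:=\min_{x\in X}\sup_{y\in Y}\Big\{\hat f_N(x,y):=\frac1N\sum_{j=1}^NF(x,y,\xi^j)\Big\}.\tag{1.2}$$

Our subject is the size of the random fluctuations of $\hat v_N$.

Shapiro (2008) found the limit distribution of $\hat v_N$ for a fixed convex–concave program, and Meitz and Shapiro (2025) treated some further cases. The finite sample bounds of Shapiro (2008, Section 4) need no convexity. They rest on the inequality $|\hat v_N-v^*|\le\sup|\hat f_N-f|$, as do the recent rates of Nguyen et al. (2026) for minimization. This approach does not separate fluctuations from bias.

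Much more is known when one player is absent (Talagrand, 1996; Klein and Rio, 2005). Put

$$\Sigma^2:=\mathbb E\Big[\sup_{x,y}\frac1N\sum_{j=1}^N\big(F(x,y,\xi^j)-f(x,y)\big)^2\Big].\tag{1.3}$$

If $X$ is a singleton, then $\operatorname{Var}[\hat v_N]\le2\Sigma^2/N$, however large $Y$ is (Boucheron et al., 2013, Theorem 11.1). The reason is that a supremum of linear forms is convex, and convex Lipschitz functions of bounded independent variables concentrate independently of the dimension (Talagrand, 1995).

A minimax value is a *minimum* of convex functions. This leads to the following question. How large can the standard deviation of the minimum of $M$ convex functions of independent $[0,1]$-valued variables be, if each is 1-Lipschitz in the Euclidean norm?

Talagrand's inequality and the union bound give $O((\log M)^{1/2})$, the best general bound known to us. On the other hand, some 1-Lipschitz functions on $\{0,1\}^N$ fluctuate by $N^{1/4}$ (Ledoux and Talagrand, 1991, Section 1.3). Every such function is a minimum of $2^N$ convex ones, so the exponent is at least $1/4$. We show that it is $1/3$.

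More generally, let $\phi_{\mathbf i}$, $\mathbf i=(i_1,\dots,i_r)\in\{1,\dots,M\}^r$, be real functions, and form $r\ge1$ alternating operations:

$$\phi:=\cdots\min_{i_{r-2}}\ \max_{i_{r-1}}\ \min_{i_r}\ \phi_{\mathbf i}.\tag{1.4}$$

The innermost operation is taken to be a minimum, since a maximum would preserve convexity. Our main result is as follows. If the $\phi_{\mathbf i}$ are convex and 1-Lipschitz, and $\xi\in[0,1]^N$ has independent coordinates, then for every $u\ge1$, with probability at least $1-e^{-u}$,

$$|\phi(\xi)-\operatorname{med}\phi(\xi)|\le K_r\Big(\sqrt u+u^{\frac1{2r+4}}(\log M)^{\frac{r+1}{2r+4}}\Big).\tag{1.5}$$

None of the exponents $\frac13,\frac38,\frac25,\dots$ of $\log M$ can be lowered. For problem (1.2) with $|X|\le M$ we obtain

$$\operatorname{Var}[\hat v_N]\le K(1+\log M)^{2/3}\,\Sigma^2/N,\tag{1.6}$$

and the exponent $2/3$ is also optimal. Throughout, med denotes any median, $K,c$ are positive universal constants, and $K_r,c_r$ are positive constants depending only on $r$. Their values may change from line to line.

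Fluctuations of matrix games with iid entries were studied by Cosson and Massoulié (2026) and Zhou (2026). We assume no such structure.

Our proof adapts the top-down method of circuit complexity (Håstad et al., 1995; Meir and Wigderson, 2019), in particular the mirror sets of Göös et al. (2023). As we recall it, Korten (2026) extended that method to all depths using dense sections of random subcubes and a harmonic mean estimate. We could not consult that preprint and use no result from it, but Lemma 2.1(ii) and Proposition 2.1(c) should be regarded as versions of those ideas. What we add is a potential that allows Hamming errors at an adjustable price and is free of the dimension. Together with the coupling of Marton (1996), it turns the method into a concentration inequality.

Section 2 proves the general inequality. Section 3 applies it to SAA problems. Section 4 constructs the examples showing that the exponents are sharp.

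## 2. Minimax concentration theorem

Let $\Omega=\Omega_1\times\dots\times\Omega_N$. We call a point $\omega\in\Omega$ *$(\alpha,\beta)$-close* to $A\subset\Omega$ if there are a finitely supported probability measure $\nu$ on $A$ and vectors $e',e''\in\mathbb R_+^N$ such that

$$\nu\{\zeta:\zeta_j\ne\omega_j\}\le e'_j+e''_j\ \text{ for all }j,\qquad\|e'\|_2\le\alpha,\qquad\|e''\|_1\le\beta.\tag{2.1}$$

For $\beta=0$ this says that Talagrand's convex distance $d_c(\omega,A)$ is at most $\alpha$. We may always take $e''_j\le1$, so an $(\alpha,\beta)$-close point is also $(\alpha+\sqrt\beta,0)$-close.

We first work on $\{0,1\}^N$, with the Hamming distance $d$ and the uniform measure $\mu$. For a positive function $g$ and $p\ne0$, write $\|g\|_p:=\mu(g^p)^{1/p}$. Let $\Pi_Tg$ be the average of $g$ over the coordinates in $T$. An *$\eta$-random set* contains each coordinate independently with probability $\eta$.

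Fix $\tau\ge1$, and call $g$ *regular* if $g(z)\le e^{\tau d(z,z')}g(z')$ for all $z,z'$. The following estimates are in the spirit of reverse hypercontractivity (Borell, 1982).

**Lemma 2.1.** *Let $g$ be positive and regular, and let $T$ be an $\eta$-random set, $0<\eta\le1$. Then*

$$\mathbb E\log\|\Pi_Tg\|_{-p}\ge\log\|g\|_{p'}\tag{2.2}$$

*in each of the following cases:*

(i) $p=p'=\eta/(3\tau)$;

(ii) $p=1$, $p'=1/2$ *and* $1-\eta\le1/(6\tau)$.

**Proof.** Let $N=1$. By homogeneity we may assume that $g$ takes the values $e^{\pm a}$, with $0\le a\le\tau/2$. With $\psi:=\log\cosh$, the claim is

$$\eta\psi(a)-(1-\eta)\frac{\psi(pa)}p\ge\frac{\psi(p'a)}{p'}.$$

Since $\tanh t\ge t/(1+t)$ for $t\ge0$, we have $\psi(a)\ge a^2/(2+2a)\ge a^2/(3\tau)$. In case (i) it follows that $2\psi(pa)/p\le pa^2\le\eta\psi(a)$, which suffices.

In case (ii) put $w:=\psi(a)\le\tau/2$. Then

$$2\psi(a/2)=w+\log\frac{1+e^{-w}}2\le w-\frac{1-e^{-w}}2\le w-\frac w{2+2w}\le\Big(1-\frac1{3\tau}\Big)w\le(2\eta-1)w,$$

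as required.

We continue by induction on $N$. Condition on $T':=T\setminus\{N\}$, and put $a_i:=\|\Pi_{T'}g(\cdot,i)\|_{-p}$ for $i=0,1$. Regularity gives $e^{-\tau}\le a_0/a_1\le e^\tau$.

If $N\notin T$, then $\|\Pi_Tg\|_{-p}=[(a_0^{-p}+a_1^{-p})/2]^{-1/p}$. If $N\in T$, then $\|\Pi_Tg\|_{-p}\ge(a_0+a_1)/2$ by the reverse Minkowski inequality. The one-dimensional case therefore gives

$$\mathbb E\big[\log\|\Pi_Tg\|_{-p}\,\big|\,T'\big]\ge\frac1{p'}\log\frac{a_0^{p'}+a_1^{p'}}2.$$

The right-hand side is convex and increasing in $(\log a_0,\log a_1)$. Jensen's inequality and the induction hypothesis $\mathbb E\log a_i\ge\log\|g(\cdot,i)\|_{p'}$ now yield (2.2). □

For a random point $U$ of a discrete cube, let $D(U)$ be the relative entropy of its law with respect to the uniform law. Let $D(U|\cdot)$ be the mean relative entropy of its conditional law. These quantities are nonnegative, obey the chain rule, and can only increase under further conditioning. For every positive function $h$, the Gibbs variational principle states that

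$$\mathbb E\log h(U)-D(U)\le\log\mu(h),\tag{2.3}$$

with equality when the law of $U$ is proportional to $h$.

For nonempty $A\subset\{0,1\}^N$, the function $g_A:=e^{-\tau d(\cdot,A)}$ is regular. For nonempty $A,B$ and an $\eta$-random set $S$, define the potential

$$\Gamma_\eta(B,A):=-\log\mu\big(g_B\exp\{\mathbb E\log\Pi_Sg_A\}\big).\tag{2.4}$$

It measures the cost of moving from near $B$ to near $A$ by changing only the coordinates in $S$. The next proposition says that its first argument can be split cheaply, and that its arguments can be exchanged if $\eta$ is increased.

**Proposition 2.1.** *Let $A,B\subset\{0,1\}^N$ be nonempty, let $0<\eta\le1$, and put $\Gamma:=\Gamma_\eta(B,A)$.*

(a) $\Gamma\le(4\tau/\eta)\log[1/(\mu(A)\mu(B))]$.

(b) *If $B$ is the union of $M$ sets, then one of them, $B'$, is nonempty and satisfies $\Gamma_\eta(B',A)\le\Gamma+\log M$.*

(c) *If $\eta':=\min\{1,6\tau\eta\}$, then $\Gamma_{\eta'}(A,B)\le3\Gamma$.*

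(d) *Some point of $B$ is $(\sqrt{2\eta\Gamma},\,\Gamma/\tau)$-close to $A$.*

**Proof.** (a) Let $U$ be uniform on $B$ and independent of $S$, so that $D(U)=-\log\mu(B)$. By (2.3),

$$\Gamma\le D(U)-\mathbb E\log\Pi_Sg_A(U).$$

Put $p:=\eta/(3\tau)$. For fixed $S$ apply (2.3) to $h=(\Pi_Sg_A)^{-p}$, and then use Lemma 2.1(i). This gives

$$-p\,\mathbb E\log\Pi_Sg_A(U)\le D(U)-\log\mu(g_A^p)\le-\log[\mu(A)\mu(B)].$$

Since $1+1/p\le4\tau/\eta$, assertion (a) follows.

(b) The function $g_B$ is at most the sum of the functions $g_{B'}$ over the nonempty pieces $B'$. Insert this in (2.4).

For (c) and (d) we need a representation of $\Gamma$. Let $U$ have law proportional to the function integrated in (2.4), and let $S$ be independent of $U$. Let $V$ agree with $U$ off $S$, and draw $V_S$ from the law proportional to $g_A(U_{S^c},\cdot)$. Applying the equality case of (2.3) twice, we obtain

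$$\Gamma=D_1+D_2+\tau\,\mathbb Ed(U,B)+\tau\,\mathbb Ed(V,A),\tag{2.5}$$

where $D_1:=D(U)$ and $D_2:=D(V_S|U_{S^c},S)=D(V_S|U,S)$. All four terms are nonnegative. Moreover,

$$D(V)\le D(V|S)=D(U_{S^c}|S)+D_2\le D_1+D_2.\tag{2.6}$$

(c) Let $R$ be an $\eta'$-random set independent of $(U,S,V)$, and put $h:=1/\Pi_Rg_B$. Using $V$ in (2.3), together with (2.6), gives

$$\Gamma_{\eta'}(A,B)\le D_1+D_2+\tau\,\mathbb Ed(V,A)+\mathbb E\log h(V).\tag{2.7}$$

Put $T:=S\cup R$. Since $h$ does not depend on the coordinates in $R$, we have $\Pi_Sh=\Pi_Th$. Applying (2.3) to $V_S$, conditionally on $(U,S,R)$, we get

$$\mathbb E\log h(V)\le D_2+\mathbb E\log\Pi_Th(U).\tag{2.8}$$

Now condition only on $(U,T)$. The set $R$ then omits the elements of $T$ independently, each with probability

$$\frac{\eta(1-\eta')}{\eta'+\eta(1-\eta')}\le\frac1{6\tau}.$$

Lemma 2.1(ii), applied to $g_B$ on the subcube $\{z:z_{T^c}=U_{T^c}\}$, yields

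$$\mathbb E\log\Pi_Th(U)\le-2\,\mathbb E\log\big(\Pi_T\sqrt{g_B}\big)(U).\tag{2.9}$$

Finally apply (2.3) to $U_T$, conditionally on $(U_{T^c},T)$. Since $T$ is independent of $U$, the right-hand side of (2.9) is at most

$$\tau\,\mathbb Ed(U,B)+2D(U_T|U_{T^c},T)\le\tau\,\mathbb Ed(U,B)+2D_1.$$

Combining this with (2.7)–(2.9) and (2.5), we find

$$\Gamma_{\eta'}(A,B)\le3D_1+2D_2+\tau\,\mathbb Ed(U,B)+\tau\,\mathbb Ed(V,A)\le3\Gamma.$$

(d) Conditionally on $(S,U_{S^c})$, we couple $U_S$ and $V_S$ anew, following Marton (1996). Draw $U_S$ first, and then generate the coordinates of $V_S$ in increasing order.

At coordinate $j\in S$, let $a(\cdot)$ be the conditional law of $U_j$ given the earlier coordinates of $U_S$. Let $b(\cdot)$ be the prescribed conditional law of $V_j$ given the earlier coordinates of $V_S$. Set $V_j\ne U_j$ with probability

$$\pi_j:=[1-b(U_j)/a(U_j)]_+.$$

Given both pasts, $V_j$ then has law $b(\cdot)$. Thus the laws of $(U,S)$ and $(V,S)$ are unchanged.

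Given both pasts, the mean of $\pi_j^2$ is $(a-b)^2/a$, where $a\ge b$ are the two probabilities of a suitable bit value. If $a\ge1/2$, this is at most $4(a-\frac12)^2+4(b-\frac12)^2$. If $a<1/2$, it is at most $2(b-\frac12)^2$, by monotonicity in $a$. Jensen's inequality, Pinsker's inequality and the chain rule give

$$\mathbb E\sum_{j\in S}\operatorname{Prob}(U_j\ne V_j\mid U,S)^2\le\mathbb E\sum_{j\in S}\pi_j^2\le2(D_1+D_2).$$

Put $e'_j:=\operatorname{Prob}(U_j\ne V_j\mid U)$. A disagreement at $j$ requires $j\in S$, which has probability $\eta$ given $U$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|e'\|_2^2\le2\eta(D_1+D_2).$$

Let $\bar U\in B$ and $\bar V\in A$ be nearest points to $U$ and $V$, chosen by a fixed rule. Put

$$e''_j:=\mathbf 1\{U_j\ne\bar U_j\}+\operatorname{Prob}(V_j\ne\bar V_j\mid U).$$

By (2.5), the mean of $\|e'\|_2^2/(2\eta)+\tau\|e''\|_1$ is at most $\Gamma$. Fix a value of $U$ at which this quantity is at most $\Gamma$. Then (2.1) holds with $\omega=\bar U$ and with $\nu$ the conditional law of $\bar V$. □

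We can now prove the extension of the convex distance inequality. Nothing is assumed in it about the functions $\phi_{\mathbf i}$.

**Theorem 2.1.** *Let $P$ be a product probability measure on $\Omega$, and let $\phi$ be given by* (1.4) *for arbitrary functions $\phi_{\mathbf i}:\Omega\to\mathbb R$. Let $A,B$ be measurable sets with $P(A)P(B)\ge e^{-u}$, where $u>0$. For $\tau\ge1$ put*

$$\alpha:=C_r\sqrt{\tau^{r+1}u},\qquad\beta:=C_r\frac{\log M}\tau,\qquad C_r:=20\cdot5^r.\tag{2.10}$$

*Then there are an index $\mathbf i$ and a point $\omega\in B$ such that $\phi_{\mathbf i}(\omega)\ge\phi(\omega)$ and $\omega$ is $(\alpha,\beta)$-close to $\{\zeta\in A:\phi_{\mathbf i}(\zeta)\le\phi(\zeta)\}$.*

**Proof.** We first reduce to the cube. Let $\xi,\xi'$ be independent with law $P$. For $z\in\{0,1\}^N$, let $\xi[z]$ have $j$th coordinate $\xi_j$ if $z_j=0$ and $\xi'_j$ otherwise. Then

$$\mathbb E\,\mu\{z:\xi[z]\in A,\ \xi[\mathbf 1-z]\in B\}=P(A)P(B).$$

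Hence, for some realization of $(\xi,\xi')$, the preimages of $A$ and $B$ under $z\mapsto\xi[z]$ both have measure at least $e^{-u}$. This map preserves closeness. We may therefore assume that $\Omega=\{0,1\}^N$ and $\mu(A)\mu(B)\ge e^{-2u}$.

Put $\ell:=\log M+\tau u$, $\eta_0:=\tau u/\ell$ and $\eta_{l+1}:=\min\{1,6\tau\eta_l\}$. Let $\phi_{i_1\dots i_l}$ denote expression (1.4) with the first $l$ indices fixed. Starting from $A_0:=A$ and $B_0:=B$, we choose indices and nonempty sets $A_l\subset A$, $B_l\subset B$ such that

$$\phi_{i_1\dots i_l}\le\phi\ \text{ on }A_l,\qquad\phi_{i_1\dots i_l}\ge\phi\ \text{ on }B_l.\tag{2.11}$$

Let $\gamma_l:=\Gamma_{\eta_l}(A_l,B_l)$ if operation $l+1$ is a minimum. Let $\gamma_l:=\Gamma_{\eta_l}(B_l,A_l)$ if it is a maximum or if $l=r$. Proposition 2.1(a) gives $\gamma_0\le8\ell$.

Suppose that operation $l+1$ is a minimum. Then $A_l$ is the union of the $M$ sets $A_l\cap\{\phi_{i_1\dots i_li}\le\phi\}$, while $\phi_{i_1\dots i_li}\ge\phi$ on $B_l$ for every $i$. Choose $i_{l+1}$ and the corresponding piece $A_{l+1}$ by Proposition 2.1(b), and keep $B_{l+1}:=B_l$. For a maximum, proceed symmetrically. In both cases (2.11) is preserved. Since the operations alternate and the last is a minimum, Proposition 2.1(c) gives

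$$\gamma_{l+1}\le3(\gamma_l+\log M).$$

It follows that $\gamma_r\le10\cdot3^r\ell$. Also $\eta_r\le(6\tau)^r\tau u/\ell$. By Proposition 2.1(d), some $\omega\in B_r$ is $(\alpha_0,\beta_0)$-close to $A_r$, where

$$\alpha_0^2=20\cdot18^r\tau^{r+1}u,\qquad\beta_0=10\cdot3^r\Big(u+\frac{\log M}\tau\Big).$$

If $u\le(\log M)/\tau$, then $\alpha_0\le\alpha$ and $\beta_0\le\beta$. Otherwise $\beta_0\le20\cdot3^ru$, and $\alpha_0+\sqrt{\beta_0}\le\alpha$. In either case $\omega$ is $(\alpha,\beta)$-close to $A_r$, and (2.11) completes the proof. □

For example, let $r=1$, let $A=A_1\cup\dots\cup A_M$, and let $\phi_i$ be the indicator of the complement of $A_i$. Taking $\tau=\max\{1,(u^{-1}\log M)^{1/3}\}$, we see that $P(A)P(B)\ge e^{-u}$ implies

$$\inf_{\omega\in B}\ \min_{i\le M}d_c(\omega,A_i)\le K\big(\sqrt u+u^{1/6}(\log M)^{1/3}\big).\tag{2.12}$$

For $M=1$ this is Talagrand's convex distance inequality, up to the constant.

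To state the consequence for functions, define

$$\Delta_r(\sigma,b,k,u):=\inf_{\tau\ge1}\Big\{\sigma\sqrt{\tau^{r+1}u}+\min\big(\sigma\sqrt{k/\tau},\ bk/\tau\big)\Big\}.\tag{2.13}$$

**Theorem 2.2.** *Let $\xi\in[0,1]^N$ have independent coordinates. Let $\phi$ be given by* (1.4)*, where the $\phi_{\mathbf i}:[0,1]^N\to\mathbb R$ are convex and satisfy*

$$|\phi_{\mathbf i}(z)-\phi_{\mathbf i}(z')|\le\min\{\sigma\|z-z'\|_2,\ b\|z-z'\|_1\}.\tag{2.14}$$

*Put $k:=\log M$. Then for every $u\ge1$,*

$$\operatorname{Prob}\{|\phi(\xi)-\operatorname{med}\phi(\xi)|>2C_r\Delta_r(\sigma,b,k,u)\}\le e^{-u}.\tag{2.15}$$

*Moreover,*

$$\Delta_r(\sigma,b,k,u)\le2\sigma\sqrt u+2\min\Big\{\sigma u^{\frac1{2r+4}}k^{\frac{r+1}{2r+4}},\ (\sigma\sqrt u)^{\frac2{r+3}}(bk)^{\frac{r+1}{r+3}}\Big\}\tag{2.16}$$

*and*

$$\operatorname{Var}[\phi(\xi)]\le K_r\sigma^2(1+k)^{\frac{r+1}{r+2}}.\tag{2.17}$$

A 1-Lipschitz function in the Euclidean norm satisfies (2.14) with $\sigma=b=1$, so the theorem contains (1.5).

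**Proof.** We may assume $\sigma>0$. Fix $\tau$ attaining the infimum in (2.13), and let $\vartheta$ be the median. Suppose that $B:=\{\phi>\vartheta+t\}$ has probability at least $e^{-u}/2$, and put $A:=\{\phi\le\vartheta\}$. Theorem 2.1 applies with $3u$ in place of $u$. It provides $\mathbf i$, $\omega$ and a measure $\nu$, whose barycenter we denote by $\bar\zeta$. By convexity,

$$\phi_{\mathbf i}(\bar\zeta)\le\vartheta,\qquad\phi_{\mathbf i}(\omega)>\vartheta+t.$$

We have $|\omega_j-\bar\zeta_j|\le e'_j+e''_j$. Hence there is a point $z$, lying coordinatewise between $\omega$ and $\bar\zeta$, with $\|\omega-z\|_2\le\alpha$ and $\|z-\bar\zeta\|_1\le\beta$. Also $\|z-\bar\zeta\|_2\le\sqrt\beta$, because both points lie in $[0,1]^N$. Therefore

$$t<\sigma\alpha+\min(\sigma\sqrt\beta,\ b\beta)\le2C_r\Delta_r(\sigma,b,k,u).$$

This bounds the upper tail. The lower tail is treated with $A:=\{\phi<\vartheta-t\}$ and $B:=\{\phi\ge\vartheta\}$, and (2.15) follows.

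For (2.16), take

$$\tau=\max\{1,(k/u)^{1/(r+2)}\}\quad\text{or}\quad\tau=\max\{1,(bk/(\sigma\sqrt u))^{2/(r+3)}\}.$$

Integration of the tail bound gives (2.17). □

## 3. Applications to sample average approximations

We allow several successive decisions. Let $x=(x_1,\dots,x_r)\in X:=X_1\times\dots\times X_r$ and

$$\hat v_N:=\cdots\max_{x_{r-1}\in X_{r-1}}\ \min_{x_r\in X_r}\ \sup_{y\in Y}\hat f_N(x,y).\tag{3.1}$$

Problem (1.2) is the case $r=1$. We use the following conditions.

(A1) Each $X_l$ is nonempty and has at most $M$ elements.

(A2) The set $Y$ is nonempty and countable, each $F(x,y,\cdot)$ is integrable, $\sup_yf(x,y)<\infty$ for every $x$, and the quantity $\Sigma^2$ in (1.3) is finite.

(A3) $|F(x,y,\xi)-f(x,y)|\le b$ for all $x,y,\xi$.

Countability serves only to ensure measurability. If $Y$ is a separable metric space and $F$ and $f$ are continuous in $y$, one may pass to a countable dense subset. No convexity or concavity of $F$ is required.

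**Theorem 3.1.** *Suppose that* (A1) *and* (A2) *hold, and put $k:=\log M$. Then*

$$\operatorname{Var}[\hat v_N]\le K_r(1+k)^{\frac{r+1}{r+2}}\,\frac{\Sigma^2}N.\tag{3.2}$$

*If* (A3) *also holds, then for $u\ge1$ and $\Sigma_u^2:=\Sigma^2+b^2u/N$,*

$$\operatorname{Prob}\Big\{|\hat v_N-\operatorname{med}\hat v_N|>K_r\,\Delta_r\Big(\frac{\Sigma_u}{\sqrt N},\frac bN,k,u\Big)\Big\}\le e^{-u}.\tag{3.3}$$

**Proof.** We symmetrize as in Panchenko (2003). Take an independent second sample $\tilde\xi^1,\dots,\tilde\xi^N$, with SAA value $\tilde v_N$. Let $W$ and $\tilde W$ be the suprema inside the expectation in (1.3) for the two samples. Given both samples, define for $z\in[0,1]^N$

$$\phi_x(z):=\sup_{y\in Y}\frac1N\sum_{j=1}^N\big[(1-z_j)F(x,y,\xi^j)+z_jF(x,y,\tilde\xi^j)\big].$$

Almost surely these functions are finite and convex, with Euclidean Lipschitz constant at most

$$\sigma:=\big(\sqrt W+\sqrt{\tilde W}\big)/\sqrt N.$$

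Form $\phi$ from them as in (1.4), repeating indices if necessary. If $z$ is uniform on $\{0,1\}^N$ and independent of the samples, then $(\phi(z),\phi(\mathbf 1-z))$ has the same law as $(\hat v_N,\tilde v_N)$. Given the samples, its two components have the same distribution. Hence

$$2\operatorname{Var}[\hat v_N]=\mathbb E\big[(\phi(z)-\phi(\mathbf 1-z))^2\big]\le4\,\mathbb E\operatorname{Var}_z[\phi(z)].$$

Since $\mathbb E\sigma^2\le4\Sigma^2/N$, estimate (3.2) follows from (2.17).

Under (A3), with $b>0$, each $\phi_x$ is also $(2b/N)$-Lipschitz in the $\ell_1$ norm. The variable $Z:=NW/b^2$ is a supremum of sums of independent $[0,1]$-valued terms, so it is self-bounding. Consequently $\log\mathbb Ee^Z\le(e-1)\mathbb EZ$ (Boucheron et al., 2013, Theorem 6.12), and

$$\operatorname{Prob}\{W>2\Sigma_u^2\}\le e^{-u}.$$

The same holds for $\tilde W$. Apply (2.15) conditionally to $\phi(z)$ and $\phi(\mathbf 1-z)$, which have a common conditional median. This gives

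$$\operatorname{Prob}\big\{|\hat v_N-\tilde v_N|>K_r\Delta_r(\Sigma_u/\sqrt N,\,b/N,\,k,\,u)\big\}\le4e^{-u}.$$

For every $t\ge0$ we have $\operatorname{Prob}\{|\hat v_N-\operatorname{med}\hat v_N|>t\}\le2\operatorname{Prob}\{|\hat v_N-\tilde v_N|>t\}$. Replacing $u$ by $4u$ and enlarging $K_r$ proves (3.3). □

For $r=1$, the deviation in (3.3) is at most a universal constant times

$$\Sigma_u\sqrt{\frac uN}+\min\Big\{\frac{\Sigma_u\,u^{1/6}k^{1/3}}{N^{1/2}},\ \frac{(b\Sigma_uk)^{1/2}u^{1/4}}{N^{3/4}}\Big\}.\tag{3.4}$$

As with Talagrand's inequality, the gain over the bounded differences estimate $b\sqrt{u/N}$ occurs when $\Sigma$ is much smaller than $b$. The size of $Y$ enters only through $\Sigma$. By the usual symmetrization and contraction argument,

$$\Sigma^2\le\sup_{x,y}\operatorname{Var}[F(x,y,\xi)]+Kb\,\mathbb E\sup_{x,y}|\hat f_N-f|.$$

We now pass to a continuum of outer decisions.

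**Corollary 3.1.** *Consider problem* (1.2)*, with $X\subset\mathbb R^m$ compact of diameter $D_X$. Suppose that* (A2) *and* (A3) *hold and that $F(\cdot,y,\xi)$ is $L$-Lipschitz for all $y,\xi$. If $\varepsilon>0$, $u\ge1$ and*

$$N\ge\frac{K\Sigma_u^2}{\varepsilon^2}\Big[u+u^{1/3}\Big(m\log\Big(1+\frac{4D_XL}\varepsilon\Big)\Big)^{2/3}\Big],\tag{3.5}$$

*then $|\hat v_N-\operatorname{med}\hat v_N|\le\varepsilon$ with probability at least $1-e^{-u}$.*

**Proof.** The set $X$ contains an $\varepsilon/(2L)$-net with at most $(1+4D_XL/\varepsilon)^m$ points. Restriction to the net does not increase $\Sigma$, and it raises the SAA value by an amount in $[0,\varepsilon/2]$. By (3.4) and (3.5), the restricted value is within $\varepsilon/4$ of its median with probability at least $1-e^{-u}$. Thus $\hat v_N$ lies in a fixed interval of length $\varepsilon$ with that probability. Since $1-e^{-u}>1/2$, this interval contains every median of $\hat v_N$. □

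The sample size estimate of Shapiro (2008, Theorem 4.1) is linear in $m+n$, where $n$ is the dimension of $Y$. That estimate also controls the bias, whereas (3.5) concerns only the fluctuations.

Suppose in addition that both sets are compact and convex, and that $F$ is convex–concave and Lipschitz in $(x,y)$. The players may then be interchanged, so (3.5) may be used with the dimension and diameter of $Y$ instead. This is useful for the absolute semideviation problem in Shapiro (2008), where $n=1$.

## 4. Sharpness of the exponents

The examples combine the classical block counting construction of small depth circuits with an error correcting code. We describe them as an exchange of messages, in the manner of Karchmer and Wigderson (1990).

**Proposition 4.1.** *Let $r,u,w\ge1$ and $\tau\ge2$ be integers, and put*

$$q:=w\tau^{r+1},\qquad\alpha:=\sqrt{\tau^{r+1}u},\qquad\beta:=uq,\qquad N:=uq^2,\qquad M:=(6q)^{\tau\beta}.$$

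*There are nonnegative convex functions $\phi_{\mathbf i}$ satisfying* (2.14) *with $\sigma=3/\alpha$ and $b=2/\beta$ such that, for $\xi$ uniform on $\{0,1\}^N$,*

$$\operatorname{Prob}\{\phi(\xi)=0\}\ge\tfrac12,\qquad\operatorname{Prob}\{\phi(\xi)\ge1\}\ge e^{-Ku}.$$

**Proof.** In $\{0,1\}^N$ let

$$A:=\Big\{\zeta:\sum_j\zeta_j\le N/2\Big\},\qquad B:=\Big\{\omega:\sum_j\omega_j\ge N/2+\beta\Big\}.$$

Clearly $\mu(A)\ge1/2$. By the central limit theorem, the probability that $q^2$ fair bits sum to at least $q^2/2+q$ is bounded away from zero over $q\ge4$. Splitting the coordinates into $u$ such groups shows that $\mu(B)\ge e^{-Ku}$.

One player holds $\zeta\in A$ and another holds $\omega\in B$. They exchange $r$ messages. Message $l$ is sent by the first player if operation $l$ in (1.4) is a minimum, and by the second otherwise. They construct sets $\{1,\dots,N\}=J_1\supset\dots\supset J_r$ with

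$$|J_l|=N/\tau^{l-1},\qquad\sum_{j\in J_l}(\omega_j-\zeta_j)\ge\beta.\tag{4.1}$$

For $l<r$, divide $J_l$ by a fixed rule into $\tau\beta$ blocks of size $q/\tau^l$. Message $l$ reports the sender's sum on each block. The receiver can then compute the block sums of $\omega-\zeta$.

These are integers with total at least $\beta$, so the $\beta$ largest of them also have total at least $\beta$. Indeed, either they are all at least one, or all the others are nonpositive. The union of the corresponding blocks is $J_{l+1}$, and message $l+1$ begins by naming these blocks.

The last message is sent by the holder of $\zeta$. In place of block sums, it reports the color of $\zeta_{J_r}$ in a fixed coloring of $\{0,1\}^{J_r}$. The coloring is chosen so that distinct strings of one color differ in more than $\tau\beta$ places. A greedy choice uses at most

$$\sum_{s\le\tau\beta}\binom{|J_r|}s\le\Big(\frac{e|J_r|}{\tau\beta}\Big)^{\tau\beta}\le(3q)^{\tau\beta}$$

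colors. There are at most $q^{\tau\beta}$ lists of block sums and at most $2^{\tau\beta}$ choices of blocks. Hence every message can be encoded in $\{1,\dots,M\}$.

Extend the players' rules arbitrarily to histories that cannot occur. Let $A_{\mathbf i}$ consist of those $\zeta\in A$ whose holder, at each of its turns $l$, would answer $i_1,\dots,i_{l-1}$ with $i_l$. Define $B_{\mathbf i}$ similarly. Every pair in $A_{\mathbf i}\times B_{\mathbf i}$ produces the exchange $\mathbf i$.

Fix $\omega\in B_{\mathbf i}$ and suppose that $A_{\mathbf i}\neq\emptyset$. The strings $\zeta_{J_r}$, $\zeta\in A_{\mathbf i}$, have a common color, so at most one of them is within distance $\tau\beta/2$ of $\omega_{J_r}$. By (4.1), that exceptional string differs from $\omega$ on some set $H\subset J_r$ of size $\beta$. If there is no exception, take $H:=\emptyset$. The vector

$$a=a(\mathbf i,\omega):=\frac1\beta\mathbf 1_H+\frac2{\tau\beta}\mathbf 1_{J_r}$$

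satisfies $\sum_ja_j|\zeta_j-\omega_j|\ge1$ for all $\zeta\in A_{\mathbf i}$. Since $|J_r|=\beta w\tau^2$ and $\beta=w\alpha^2$, we have

$$\|a\|_\infty\le2/\beta,\qquad\|a\|_2\le\beta^{-1/2}+2\sqrt{w/\beta}\le3/\alpha.$$

If $A_{\mathbf i}$ is empty, put $a(\mathbf i,\omega):=0$.

Define

$$\phi_{\mathbf i}(z):=\max_{\omega\in B_{\mathbf i}}\Big[1-\sum_ja_j(\mathbf i,\omega)\,|z_j-\omega_j|\Big]_+,$$

with $\phi_{\mathbf i}:=0$ if $B_{\mathbf i}$ is empty. Each $|z_j-\omega_j|$ is affine on $[0,1]$. So $\phi_{\mathbf i}$ is convex and has the stated Lipschitz constants. It equals $0$ on $A_{\mathbf i}$ and $1$ on $B_{\mathbf i}$.

At a point $\zeta\in A$, the minimizer in (1.4) can follow the first player's rule and reach an index with $\zeta\in A_{\mathbf i}$, whatever the maximizer does. Thus $\phi=0$ on $A$. In the same way $\phi=1$ on $B$. □

In these examples $\Delta_r(\sigma,b,\tau\beta,u)\le5$ and $\tau\beta\ge\log M/\log\log M$. They therefore attain the deviation in (2.15), up to constants, with $\log M$ replaced by $\log M/\log\log M$. The next theorem records the consequence for (1.5) and gives a corresponding example with an iid sample.

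**Theorem 4.1.** (a) *Let $r,u\ge1$ be integers, and let $k:=\log M\ge K_ru$. For some $N$ there is a function* (1.4)*, built from convex functions that are 1-Lipschitz in the Euclidean norm, such that for $\xi$ uniform on $\{0,1\}^N$ zero is a median of $\phi(\xi)$ and*

$$\operatorname{Prob}\Big\{\phi(\xi)\ge c_r\,u^{\frac1{2r+4}}\Big(\frac k{\log(k/u)}\Big)^{\frac{r+1}{2r+4}}\Big\}\ge e^{-Ku}.$$

*For $u=1$, its variance is at least $c_r(k/\log k)^{(r+1)/(r+2)}$.*

(b) *For arbitrarily large $M$ there are a program* (1.1)*, with $|X|=M$ and $Y$ finite, and a sample size $N$ such that $0<\Sigma<\infty$ and*

$$\operatorname{Var}[\hat v_N]\ge c\Big(\frac{\log M}{\log\log M}\Big)^{2/3}\frac{\Sigma^2}N.$$

**Proof.** (a) Take $w=1$, and let $\tau\ge2$ be the largest integer with $u\tau^{r+2}\log(6\tau^{r+1})\le k$. Then

$$\tau^{r+2}\ge c_r\,\frac{k/u}{\log(k/u)}.$$

Proposition 4.1 uses at most $M$ alternatives at each level, and alternatives may be repeated. Multiplying its functions by $\alpha/3$ gives the assertion.

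(b) Let $\tau$ be a large integer, and put $\beta:=\tau^2$, $N:=\tau^4$ and $Q:=N^3$. Let $\xi$ equal $0$ with probability $1/2$ and otherwise be uniform on $\{1,\dots,Q\}$. The expected number of pairs of equal nonzero observations is at most $1/N$. When there is no such pair, identify the sample with the set $\zeta$ of its nonzero values.

Let $A$ be the family of subsets of $\{1,\dots,Q\}$ of size at most $N/2$. Let $Y$ be the family of those with size between $N/2+\beta$ and $N$. For large $\tau$, the sample belongs to each family with probability at least $c$.

Color all subsets greedily with $M:=(Q+1)^{2\tau\beta}$ colors, so that distinct sets of one color have symmetric difference larger than $2\tau\beta$. Let $X$ be the set of colors.

Fix $x\in X$ and $y\in Y$. For $\zeta\in A$ we have $|y\setminus\zeta|\ge\beta$ and $|y\setminus\zeta|\ge|y\,\triangle\,\zeta|/2$. Hence all $\zeta\in A$ of color $x$, with at most one exception $\zeta^0$, satisfy $|y\setminus\zeta|\ge\tau\beta/2$. Choose $H\subset y\setminus\zeta^0$ of size $\beta$, or $H:=\emptyset$ if there is no exception. Put

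$$a_{xy}:=\frac1\beta\mathbf 1_H+\frac2{\tau\beta}\mathbf 1_y,\qquad F(x,y,\xi):=Na_{xy}(\xi)+1-\|a_{xy}\|_1.$$

For a sample identified with $\zeta$,

$$\hat f_N(x,y)=1-\sum_{s\in y\setminus\zeta}a_{xy}(s).$$

If $\zeta\in A$, choosing its color as $x$ gives $\hat v_N\le0$. If $\zeta\in Y$, choosing $y=\zeta$ gives $\hat v_N=1$. Therefore $\operatorname{Var}[\hat v_N]\ge c$.

It remains to bound $\Sigma$. We have $\|a_{xy}\|_2\le3/\tau$. The sum $\sum_ja_{xy}(\xi^j)^2$ is at most $\|a_{xy}\|_2^2(1+\chi)$, where $\chi$ is the number of pairs of equal nonzero observations. Since $a_{xy}\ge0$, it follows that

$$\frac{\Sigma^2}N=\mathbb E\sup_{x,y}\sum_j\big(a_{xy}(\xi^j)-\mathbb Ea_{xy}(\xi)\big)^2\le2\,\mathbb E\sup_{x,y}\sum_ja_{xy}(\xi^j)^2\le\frac{36}{\tau^2}.$$

Finally, $\log M=2\tau^3\log(\tau^{12}+1)$, so $\tau^2\ge c(\log M/\log\log M)^{2/3}$. □

Theorems 2.2 and 4.1 determine the exponent of $\log M$ for every fixed $r$. The two bounds on the standard deviation still differ by the factor $(\log\log M)^{(r+1)/(2r+4)}$, and we do not know the exact order within this gap.

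## References

Borell, C., 1982. Positivity improving operators and hypercontractivity. Math. Z. 180, 225–234.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, Oxford.

Cosson, R., Massoulié, L., 2026. The value of random zero-sum games. arXiv:2601.07759.

Göös, M., Riazanov, A., Sofronova, A., Sokolov, D., 2023. Top-down lower bounds for depth-four circuits. In: Proceedings of the 64th IEEE Symposium on Foundations of Computer Science.

Håstad, J., Jukna, S., Pudlák, P., 1995. Top-down lower bounds for depth-three circuits. Comput. Complexity 5, 99–112.

Karchmer, M., Wigderson, A., 1990. Monotone circuits for connectivity require super-logarithmic depth. SIAM J. Discrete Math. 3, 255–265.

Klein, T., Rio, E., 2005. Concentration around the mean for maxima of empirical processes. Ann. Probab. 33, 1060–1077.

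Korten, O., 2026. Top-down lower bounds for all depths. Preprint (cited from memory).

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

Marton, K., 1996. A measure concentration inequality for contracting Markov chains. Geom. Funct. Anal. 6, 556–571.

Meir, O., Wigderson, A., 2019. Prediction from partial information and hindsight, with application to circuit lower bounds. Comput. Complexity 28, 145–183.

Meitz, M., Shapiro, A., 2025. Minimax asymptotics. arXiv:2504.11269.

Nguyen, H.D., Westerhout, J., Guo, X., 2026. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

Panchenko, D., 2003. Symmetrization approach to concentration inequalities for empirical processes. Ann. Probab. 31, 2068–2081.

Shapiro, A., 2008. Asymptotics of minimax stochastic programs. Statist. Probab. Lett. 78, 150–157.

Talagrand, M., 1995. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS 81, 73–205.

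Talagrand, M., 1996. New concentration inequalities in product spaces. Invent. Math. 126, 505–563.

Zhou, H., 2026. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719.
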